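\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Wigner--Dyson statistics after rank one jumps]{Wigner--Dyson statistics after a slowly growing number of rank one jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We add $k$ independent random matrices of rank one to a deterministic real symmetric or Hermitian matrix with eigenvalues $a_1\le\dots\le a_n$ and tight spectral distribution. The summands have norms bounded below, and their directions are normalized vectors with independent standardized subgaussian entries. If $k\to\infty$ and $k=o(n)$, the empirical distribution of the unfolded eigenvalue spacings of the sum converges to the GOE or GUE law, provided that $a_{i+k}-a_i\ge n^{-1}\exp(-k^{\varepsilon})$ for all but $o(n)$ indices. Here $\varepsilon>0$ is an absolute constant. Nothing else is assumed about the growth of $k$ or the density of states, which may be singular. The conclusion fails if $a_{i+k}=a_i$ for a positive proportion of the indices. For compound Poisson Hermitian L\'evy processes with uniformly directed rank one jumps bounded away from zero, started from such matrices, this gives local equilibrium at the optimal time scale $1/n\ll t\ll1$.
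\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a deterministic self-adjoint $n\times n$ matrix, let $r_1,r_2,\dots$ be nonzero real numbers and let $\bu_1,\bu_2,\dots$ be independent random unit vectors. Consider the matrices
\begin{equation}\label{model}
X_s=A+\sum_{l=1}^{s}r_l\bu_l\bu_l^{*},\qquad s\ge0 .
\end{equation}
If the $\bu_l$ are uniform on the sphere, the $r_l$ are sampled independently from a fixed law, and $s$ follows a Poisson clock of rate proportional to $n$, then \eqref{model} is a Hermitian L\'evy process with jumps of rank one. It is the jump counterpart of Dyson's matrix Brownian motion \cite{Dy62}. Three groups of results lead to the question studied here.

First, the macroscopic spectrum of \eqref{model} is described by free convolution. This goes back to Marchenko and Pastur \cite{MP}. Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{Ca} used rank one jumps to build matrix models of all freely infinitely divisible laws. P\'erez, P\'erez-Abreu and Rocha-Arteaga \cite{PPR} then obtained free L\'evy processes as functional limits of empirical spectral processes, and identified the limit through a Burgers equation. A macroscopic change of the spectrum takes a number of jumps of order $n$.

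Second, in the Brownian case Dyson predicted that the spacings between eigenvalues reach equilibrium much sooner, on the time scale $1/n$. For deterministic initial data and times $t\ge n^{\delta-1}$ this was proved by Landon and Yau \cite{LY} and by Erd\H{o}s and Schnelli \cite{ES}, under local regularity assumptions on the density of states; see also \cite{LSY}. Che and Landon \cite{CL} proved bulk universality for $A+UBU^*$, with $U$ Haar distributed and with nondegenerate limiting spectra for $A$ and $B$. In these works the random perturbation has rank of order $n$. For noncolliding Bernoulli walks, which are determinantal, a short time result is due to Gorin and Petrov \cite{GP}.

Third, one step of \eqref{model} is a standard model of a point scatterer in a quantum billiard \cite{Se}. Applied to a Poissonian spectrum it creates level repulsion, but not Wigner--Dyson statistics; see Bogomolny, Gerland and Schmit \cite{BGS}. Najnudel and Vir\'ag \cite{NV} showed that the circular ensembles and the sine processes are invariant under the corresponding interlacing Markov chains.

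A Hermitian L\'evy process of the above kind makes about $nt$ jumps by time $t$. Dyson's prediction thus suggests that a perturbation of any diverging rank produces Wigner--Dyson statistics. Our purpose is to prove this for every matrix $A$ with tight spectral distribution whose eigenvalues are not extremely close to having multiplicity greater than that rank.

We now state the result. Let $\mathbb F=\R$ if $\beta=1$ and $\mathbb F=\C$ if $\beta=2$. The matrix $A$ has entries in $\mathbb F$ and eigenvalues $a_1\le\dots\le a_n$. The objects $A$, $k$, $r_l$ and $\bu_l$ depend on $n$, and limits are taken as $n\to\infty$. The standing assumptions are the following.
\begin{itemize}
\item[(H1)] $k\to\infty$, $k/n\to0$, and $|r_l|\ge r_0$ for a constant $r_0>0$.
\item[(H2)] $\bu_l=\bx_l/\|\bx_l\|$, where the real coordinates of $\bx_1,\dots,\bx_k\in\mathbb F^n$ are independent, centered, of variance $1/\beta$ and uniformly subgaussian.
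\item[(H3)] The measures $\mu_A=n^{-1}\sum_i\delta_{a_i}$ are tight.
\end{itemize}
We use the convention $0/0=0$. Uniform unit vectors and vectors of random signs both satisfy (H2).

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $X_k$. Let $\varpi$ be the free compound Poisson law with L\'evy measure $n^{-1}\sum_{l\le k}\delta_{r_l}$, and put $\mu=n\,(\mu_A\boxplus\varpi)$. The spacings and the unfolded spacings are
\[
s_i=\lambda_{i+1}-\lambda_i,\qquad \widehat s_i=\mu\big((\lambda_i,\lambda_{i+1}]\big).
\]
Denote by $P_{\beta,q}$ the Gaudin--Mehta law on $(0,\infty)^q$ of $q$ consecutive spacings of mean one in the bulk of the GOE ($\beta=1$) or the GUE ($\beta=2$).

\begin{theorem}\label{main}
There is an absolute constant $\varepsilon>0$ with the following property. Assume (H1)--(H3) and
\begin{equation}\label{ND}
\#\big\{i\le n-k:\ a_{i+k}-a_i<n^{-1}\exp(-k^{\varepsilon})\big\}=o(n).
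\end{equation}
Then, for every $q\ge1$:

a) The empirical distribution of the vectors $(\widehat s_i,\dots,\widehat s_{i+q-1})$, $i\le n-q$, converges weakly in probability to $P_{\beta,q}$.

b) The empirical distribution of the vectors $(s_i,\dots,s_{i+q-1})/(s_i+\dots+s_{i+q-1})$ converges weakly in probability to the image of $P_{\beta,q}$ under the same normalization.
\end{theorem}

As far as we know, bulk universality had not been established for perturbations of rank $o(n)$ of a general matrix. The theorem concerns statistics averaged over the index, and we have not tried to optimize $\varepsilon$. Its two main hypotheses are close to necessary.

\begin{remark}\label{sharp}
i) The rank must diverge. If $a_i=i/n$, interlacing and \eqref{kolm} below give $\widehat s_i\le4k+1$ for $k<i<n-k$, whereas $P_{\beta,1}$ has unbounded support.

ii) An eigenvalue of $A$ of multiplicity $d>k$ leaves at least $d-k-1$ zero spacings in $X_k$, and there are at most $n/k$ such eigenvalues. Hence both a) and b) require $\#\{i:a_{i+k}=a_i\}=o(n)$.
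\end{remark}

For polynomially separated spectra we obtain an exact criterion.

\begin{corollary}\label{cor1}
Assume (H1)--(H3), that $k\ge(\log n)^{2/\varepsilon}$, and that distinct eigenvalues of $A$ are at least $n^{-B}$ apart for some constant $B$. Then a) and b) hold if and only if
\[
\sum_{a\in\operatorname{spec}A}\big(\dim\ker(A-a)-k\big)_+=o(n).
\]
\end{corollary}

This applies, for instance, when the $a_i$ are the left endpoints of the $n=2^p$ intervals at stage $p$ of the ternary Cantor set. The spectral distribution of $X_k$ then converges to a singular measure, and its spacings still have the Wigner--Dyson law. When the spacings of $A$ are typically of order $1/n$ or larger, no rate of growth is needed.

\begin{corollary}\label{cor2}
Assume (H1)--(H3) and
$\lim_{\delta\downarrow0}\limsup_n n^{-1}\#\{i:a_{i+1}-a_i<\delta/n\}=0$.
Then a) and b) hold, however slowly $k$ diverges. The same is true if $A$ is independent of the $\bu_l$ and its eigenvalues are independent samples from a fixed probability density.
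\end{corollary}

Finally we return to L\'evy processes. The case $\nu=\delta_1$ below is the matrix model of the free Poisson process.

\begin{corollary}\label{cor3}
Let $\nu\neq0$ be a finite measure on $\R$ that vanishes near the origin. Let $Y_t$ be the compound Poisson process with jumps $r\bu\bu^*$, where $r$ has intensity $n\nu$ and $\bu$ is an independent uniform unit vector of $\mathbb F^n$. Let $t_n\to0$ and $nt_n\to\infty$. If $A$ satisfies (H3), and \eqref{ND} with $k=\lfloor\nu(\R)nt_n/2\rfloor$, then b) holds for $A+Y_{t_n}$.
\end{corollary}

The time scale is optimal, since for bounded $nt_n$ the probability of no jump stays positive.

The proof is organized as follows. Section 2 collects the known results that we use. Section 3 is deterministic. It shows that under \eqref{ND} almost all the mass of $\mu$ lies at points where $\mu$ is smooth on the scale of its own local spacing, and where each jump moves the eigenvalues by a fraction of that spacing which is not too small. This step replaces the regularity assumptions of the Brownian theory. Section 4 follows the resolvent along the characteristics of the Burgers equation, as was done for diffusions in \cite{HL} and \cite{SW}, with errors that depend on $k$ and not on $n$. Section 5 proves that the periodic chain of \cite{NV} relaxes locally. There we adapt to jumps the coupling of Bourgade, Erd\H{o}s, Yau and Yin \cite{BEYY}, the interpolation of \cite{LSY} and the observable of Bourgade \cite{Bo}. A coupling of secular equations through common weights has also been used by Bao and Xu \cite{BX} for the Gaussian corners process. Section 6 compares the last steps of \eqref{model} with the periodic chain and completes the proofs.

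\section{Preliminaries on free convolution and circular ensembles}

\subsection{Notation and basic inequalities}

Throughout,
\[
\varphi=k^{2\varepsilon},\qquad K=\lfloor k^{1/500}\rfloor,\qquad N=K^5,
\]
and $n$ is large. Positive constants $c,C$ may depend on $r_0$ and on the subgaussian bound. We write $a\prec b$ or $a=O_\prec(b)$ if $|a|\le\varphi^{C_0}b$, where $C_0$ is an absolute constant that does not depend on $\varepsilon$. Only finitely many such exponents occur, and $\varepsilon$ is chosen so small that $\varphi^{C_0}\le K^{1/100}$ for all of them. An event holds \emph{with overwhelming probability} if its complement has probability $O(k^{-p})$ for every $p$.

If $f(z)=\int\varsigma(dy)/(z-y)$ for a positive measure $\varsigma$, and $\eta=\Im z>0$, then
\begin{equation}\label{herg}
|f'(z)|\le|\Im f(z)|/\eta,\qquad |f''(z)|\le2|\Im f(z)|/\eta^2 .
\end{equation}
In particular $|\Im f|$ varies by a bounded factor on sets of bounded hyperbolic diameter. Kolmogorov's weak type inequality states that
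\begin{equation}\label{weak}
\operatorname{Leb}\{x:|f(x+\ii\eta)|>t\}\le C\varsigma(\R)/t,\qquad\eta\ge0,\ t>0.
\end{equation}

Let $\|\cdot\|_{\psi_1}$ be the subexponential norm. For $\bx$ as in (H2) and any complex matrix $B$, the Hanson--Wright inequality \cite{RV} gives
\begin{equation}\label{HW}
\|\bx^*B\bx-\tr B\|_{\psi_1}\le C\|B\|_{\mathrm{HS}} .
\end{equation}
We also use Yurinskii's coupling \cite[Chapter 10]{Po}. Let $S=\sum_a\xi_a$ be a sum of independent centered vectors in $\R^d$, let $\delta>0$, and put $\Gamma=d\,\delta^{-3}\sum_a\E\|\xi_a\|^3$. Then $S$ can be coupled with a centered Gaussian vector $\mathbf g$ of the same covariance so that
\begin{equation}\label{yur}
\mathbb P(\|S-\mathbf g\|>3\delta)\le C\Gamma(1+|\log\Gamma|).
\end{equation}

\subsection{Free compound Poisson laws}

Traces and Cauchy transforms are not normalized. Put $G_s(z)=(z-X_s)^{-1}$, $m_s=\tr G_s$ and $m(z)=\int\mu(dy)/(z-y)$. Define
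\[
h_l=\frac n{r_l},\qquad H_s(\omega)=\omega+\sum_{l\le s}\frac1{h_l-m_0(\omega)},\qquad H=H_k .
\]
The sequences $s\mapsto H_s(\omega)$ are the discrete characteristics of the Burgers equation.

The function $H(\omega)-\omega$ is real rational, is finite at infinity, and maps the upper half plane $\C^+$ into the lower one. Hence
\begin{equation}\label{sigma}
H(\omega)=\omega+\tau+\int\frac{\sigma(dy)}{\omega-y}
\end{equation}
for a real $\tau$ and a finite positive measure $\sigma$. By Biane \cite{Bi}, a function of this form maps $\{\omega\in\C^+:\Im H(\omega)>0\}$ conformally onto $\C^+$, and its inverse $\omega(z)$ extends continuously to $\C^+\cup\R$. The $R$-transform of $\varpi$ is $g\mapsto\sum_l(h_l-ng)^{-1}$, so the additivity of $R$-transforms gives
\begin{equation}\label{sub}
m(z)=m_0(\omega(z)),\qquad \omega(z)=z-\sum_{l\le k}\frac1{h_l-m(z)} .
\end{equation}
Thus $m$ extends continuously to $\R$, with values in $\C\cup\{\infty\}$. Where $m$ is finite, $\mu$ has the density $\rho=-\Im m/\pi$.

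The law $\varpi$ gives mass at least $1-k/n$ to the origin, and free convolution contracts the Kolmogorov distance \cite[Proposition 4.13]{BV}. Therefore
\begin{equation}\label{kolm}
\big|\mu(I)-\#\{i:a_i\in I\}\big|\le2k\qquad\text{for every interval }I .
\end{equation}

\subsection{Circular ensembles}

The circular ensemble is the law of $N$ points of $\R/N\Z$ with density proportional to $\prod_{i<j}|\sin(\pi(y_i-y_j)/N)|^\beta$. The following facts are known.

\begin{lemma}\label{circ}
Let $\{y_i\}$ be a circular ensemble, with $\beta\in\{1,2\}$.

i) With overwhelming probability every arc $I$ contains $|I|+O(\varphi)$ points.

ii) The empirical distribution of $q$ consecutive spacings converges weakly in probability to $P_{\beta,q}$.

iii) Let $(p_i)$ be an independent Dirichlet vector with all parameters $\beta/2$, and let $b\in\R$. The solutions $x$ of $\pi\sum_ip_i\cot(\pi(x-y_i)/N)=b$ again form a circular ensemble.
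\end{lemma}

For $\beta=2$, the number of points in $I$ is a sum of independent Bernoulli variables, with mean $|I|$ and variance $O(\log N)$; see \cite{AGZ}, \cite{Me}. Its centered exponential moments of fixed order are thus at most $N^C$. The same follows for $\beta=1$, because alternate points of two independent superposed ensembles with $\beta=1$ form one with $\beta=2$ \cite{Gu}. This gives i). Part ii) is the classical consequence of Dyson's formulas \cite{Dy70}, \cite{Me}, by which the correlation functions converge to those of the sine process and factorize at large distances, uniformly in $N$. Part iii) is \cite[Proposition 2]{NV}, which rests on \cite{KN}.

\section{The regular points of the free convolution}

Put $\ell=n^{-1}\exp(-k^\varepsilon)$ and $\Lambda=k^7/\ell$. Note that $\log(\Lambda/n)=O(\varphi^{1/2})$.

\begin{definition}
A point $E\in\R$ is regular if $m(E)$ is finite and
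\begin{gather}
n/\varphi\le\rho(E)\le\Lambda,\qquad|m(E)|\le\varphi\rho(E),\label{R1}\\
\Re H'(\omega(E))\ge2\varphi^{-2}.\label{R2}
\end{gather}
\end{definition}

Condition \eqref{R1} forces $\Im\omega(E)>0$. By continuity, the regular points form a compact set.

\begin{proposition}\label{regular}
Under the hypotheses of Theorem \ref{main}, the points that are not regular have $\mu$-measure $o(n)$.
\end{proposition}

Assumption \eqref{ND} enters only through the next lemma.

\begin{lemma}\label{large}
The set $\mathcal B=\{x\in\R:|m(x)|>\Lambda\}$ satisfies $\mu(\mathcal B)=o(n)$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1/2)$ and divide $\R$ into cells $I$ of length $\ell/4$. Let $I^*$ be the union of $I$ and its two neighbors, and let $n_I=\#\{i:a_i\in I^*\}$. Then $\sum_In_I=3n$, and $\sum_I(n_I-k)_+=o(n)$ by \eqref{ND}.

Call $I$ exceptional if $n_I>(1+\delta)k$, or if $|m_0(x+\ii\ell)|>k^2/\ell$ for some $x\in I$. There are $o(n/k)$ cells of the first kind. On a cell of the second kind, \eqref{herg} gives $|m_0(x+\ii\ell)|>k^2/(2\ell)$ for all $x\in I$, so by \eqref{weak} there are $O(n/k^2)$ of them. Since $\mu(I)\le(n_I-k)_++3k$ by \eqref{kolm}, the exceptional cells have total mass $o(n)$.

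Now let $I$ be any other cell. Suppose that
\begin{equation}\label{zcond}
z=x+\ii\eta,\qquad x\in I,\qquad0<\eta\le\ell/k,\qquad|m(z)|\ge k^3/\ell,
\end{equation}
and write $m=m(z)$, $\omega=\omega(z)$. As $|h_l|\le C/\ell$, we have $|h_l-m|=(1+o(1))|m|$. Hence \eqref{sub} yields
\begin{equation}\label{omz}
|\omega-z|\le\frac{2k}{|m|},\qquad\Im\omega=\eta+(1+o(1))\frac{k|\Im m|}{|m|^2}.
\end{equation}
Let $S=\{i:|\omega-a_i|\le k^2/|m|\}$. These eigenvalues lie in $I^*$, so $|S|\le(1+\delta)k$. In the sum $m=\sum_i(\omega-a_i)^{-1}$, the other eigenvalues in $I^*$ contribute at most $2|m|/k$. For $a\notin I^*$,
\[
\Big|\frac1{\omega-a}-\frac1{x+\ii\ell-a}\Big|\le\frac{C\ell}{(x-a)^2+\ell^2}.
\]
Thus the eigenvalues outside $I^*$ contribute at most $C|m_0(x+\ii\ell)|+n_I/\ell\le C|m|/k$. By the Cauchy--Schwarz inequality,
\[
(1-o(1))|m|^2\le|S|\sum_i|\omega-a_i|^{-2}=|S|\,|\Im m|/\Im\omega .
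\]
Inserting \eqref{omz}, we conclude that under \eqref{zcond}
\begin{equation}\label{key}
0<\eta|m(z)|\le|S|-k+o(k)\le\delta k+o(k).
\end{equation}

Let $x\in I\cap\mathcal B$ and apply \eqref{key} with $\eta$ very small. It shows that at least $k-o(k)$ eigenvalues lie within $2k^2/\Lambda=2\ell/k^5$ of $x$. In particular $n_I\ge k/2$, which holds for at most $6n/k$ cells. Since $n_I\le3k/2$, the groups of eigenvalues attached to two points of $I\cap\mathcal B$ overlap. So $I\cap\mathcal B$ has diameter at most $\eta_1=\ell/k^4$, and
\[
\mu(I\cap\mathcal B)\le2\eta_1|m(x+\ii\eta_1)|\le3\delta k .
\]
The last inequality follows from \eqref{key} if $|m(x+\ii\eta_1)|\ge k^3/\ell$, and is immediate otherwise. Hence $\mu(\mathcal B)\le18\delta n+o(n)$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{regular}]
By Lemma \ref{large} we may work outside $\mathcal B$, where $\mu$ has density $\rho\le\Lambda$. For every $R$, \eqref{kolm} shows that the set $\{\rho<n/\varphi\}$ has mass at most $2Rn/\varphi+\#\{i:|a_i|>R\}+2k$. So its mass is $o(n)$, by (H1) and (H3).

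By \eqref{weak}, for each integer $p$ the set where $2^p\le\rho<2^{p+1}$ and $|m|>\varphi\rho$ has mass at most $Cn/\varphi$. The range $[n/\varphi,\Lambda]$ involves $O(\varphi^{1/2})$ values of $p$. Thus \eqref{R1} holds outside a set of mass $o(n)$.

Let $E$ satisfy \eqref{R1}, and put $\omega=\omega(E)$, $v=\Im\omega$. Then $\pi\rho\le|h_l-m|\le C\varphi\rho$ at $E$. Also $v=\pi\rho\sum_l|h_l-m|^{-2}$ by \eqref{sub}. Hence
\begin{equation}\label{height}
ck\varphi^{-2}\le\rho(E)\,v\le k .
\end{equation}
In particular $v$ ranges over $O(\varphi^{1/2})$ dyadic scales. Since $H(\omega)$ is real, \eqref{sigma} gives
\begin{equation}\label{unit}
\int\frac{\sigma(dy)}{|\omega-y|^2}=1,\qquad\Re H'(\omega)=2v^2\int\frac{\sigma(dy)}{|\omega-y|^4}.
\end{equation}

Tile each strip $\{2^p\le\Im\omega<2^{p+1}\}$ by squares $W$ of side $2^p$. Let $T_W$ be the set of $E$ that satisfy \eqref{R1}, violate \eqref{R2}, and have $\omega(E)\in W$. For $E,E'\in T_W$, with images $\omega,\omega'$, the first identity in \eqref{unit} gives
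\[
E-E'=H(\omega)-H(\omega')=(\omega-\omega')(\omega'-\overline\omega)\int\frac{\sigma(dy)}{|\omega-y|^2(\omega'-y)} .
\]
Here $|\omega'-y|\ge c|\omega-y|$. By the Cauchy--Schwarz inequality and \eqref{unit},
\[
|E-E'|\le Cv\,\big(\Re H'(\omega)\big)^{1/2}\le C2^p/\varphi .
\]
On $T_W$ the density $\rho(E)=|\Im m_0(\omega(E))|/\pi$ is at most $C\inf_W|\Im m_0|$. So $\mu(T_W)$ is at most $C/\varphi$ times the integral of $|\Im m_0|$ over the lower side of $W$. The integral of $|\Im m_0|$ over a horizontal line is $\pi n$. Each strip therefore contributes at most $Cn/\varphi$, and all the relevant strips contribute $O(n\varphi^{-1/2})$.
\end{proof}

Fix a regular point $E$. In the \emph{local coordinates} at $E$ we replace $X_s$ by $\rho(E)(X_s-E)$ and $r_l$ by $\rho(E)r_l$, and keep the same notation. This divides $m_s$, $m$ and $h_l$ by $\rho(E)$ and leaves $H'$ unchanged. By \eqref{R1}, \eqref{R2} and \eqref{height}, there are $\omega_*\in\C^+$ and $\alpha\in\R$ with
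\begin{equation}\label{local}
\begin{gathered}
m_*:=m_0(\omega_*)=\alpha-\ii\pi,\qquad H(\omega_*)=0,\qquad|H'(\omega_*)|\ge2\varphi^{-2},\\
\Im\omega_*\ge ck\varphi^{-2},\qquad|\alpha|+|h_l|\le C\varphi .
\end{gathered}
\end{equation}
All estimates made in these coordinates are uniform in $E$.

\begin{lemma}\label{reach}
In local coordinates, let $k-K\le s\le k$ and $|z|\le5N$. There is $\omega$ with
\[
H_s(\omega)=z,\qquad\Im\omega\ge ck\varphi^{-2},\qquad|m_0(\omega)-m_*|\le1/N .
\]
In particular, $\mu$ has density $1+O(1/N)$ on $(-5N,5N)$.
\end{lemma}

\begin{proof}
Let $v=\Im\omega_*$. On the disc $|\omega-\omega_*|\le v/2$ we have $c\le|\Im m_0|\le C$. So \eqref{herg} gives $|m_0'|\le C/v$ and $|H_s''|\le Ck/v^2\le C\varphi^4/k$ there. Moreover $|H_s(\omega_*)|\le K$ and $|H_s'(\omega_*)|\ge2\varphi^{-2}-CK/v\ge\varphi^{-2}$.

Compare $H_s(\omega)-z$ with $H_s'(\omega_*)(\omega-\omega_*)$ on the circle $|\omega-\omega_*|=10\varphi^2N$. Rouch\'e's theorem gives a solution inside this circle, and there $|m_0(\omega)-m_*|\le C\varphi^4N/k\le1/N$. If $s=k$ and $z\in\C^+$, the solution is $\omega(z)$. This proves the last claim.
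\end{proof}

\section{The dynamics of the resolvent along the characteristics}

In this section we work in the local coordinates at a regular point. We need to locate the eigenvalues, and also to show that the eigenvectors are spread over many coordinates. Both facts come from the following lemma.

\begin{lemma}\label{char}
Let $s\le k$ and let $\omega\in\C^+$ satisfy $1\le|\Im m_0(\omega)|\le4$. Put $z_l=H_l(\omega)$ and $\eta_l=\Im z_l$, and suppose that $\eta_s\ge\varphi^2$. There is an event $\mathcal G$ of overwhelming probability such that
\[
|m_s(z_s)-m_0(\omega)|\le\frac{\varphi}{\eta_s}\ \text{ on }\mathcal G,\qquad
\E\Big[1_{\mathcal G}\sum_{a=1}^n\big(\Im G_s(z_s)_{aa}\big)^2\Big]\le\frac C{\Im\omega}.
\]
\end{lemma}

\begin{proof}
(i) \emph{One step.} Put $\varrho=|\Im m_0(\omega)|$ and $\zeta_l=z_l-z_{l-1}=(h_l-m_0(\omega))^{-1}$. Then $|\zeta_l|\le1$, $\eta_{l-1}-\eta_l=\varrho|\zeta_l|^2\le1$ and $\eta_0\le n$. With $\theta_l^2=|\zeta_l|^2/\eta_l+1/n$, it follows that
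\begin{equation}\label{sums}
\theta_l^2\le\frac2{\eta_l},\qquad\sum_{l\le s}\theta_l^2\le C\log k,\qquad\sum_{l\le s}\frac{|\zeta_l|^2}{\eta_l^2}\le\frac C{\varphi^2}.
\end{equation}
Let $\Delta_l=m_l(z_l)-m_0(\omega)$, so that $\Delta_0=0$. Consider step $l$, and drop this index from $z,\eta,\zeta,\theta,h$ and $\bx$. With $G=G_{l-1}(z)$, the Sherman--Morrison formula reads
\begin{equation}\label{SM}
G_l(z)=G+\frac{G\bx\bx^*G}{D},\qquad D=\bx^*(h/n-G)\bx .
\end{equation}
Define the conditionally centered variables
\[
U_l=\zeta(D-h+\tr G),\qquad V_l=\zeta(\bx^*G^2\bx-\tr G^2).
\]
Put $L=(\log k)^2$. Let $\mathcal G_l$ be the event that, for all $j\le l$,
\begin{equation}\label{good}
|U_j|\le L\theta_j,\qquad|V_j|\le L\theta_j/\eta_j,\qquad|\Delta_j|\le\varphi/\eta_j .
\end{equation}

Suppose that $\mathcal G_{l-1}$ holds, and let $p=m_{l-1}'(z_{l-1})$. By \eqref{herg},
\begin{gather*}
|p|\le(\varrho+\varphi/\eta_{l-1})/\eta_{l-1},\qquad|\zeta\Delta_{l-1}|\le\theta,\\
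\tr G=m_0(\omega)+\Delta_{l-1}+\zeta p+O(\theta^2/\eta),\qquad\zeta\tr G^2=-\zeta p+O(\theta^2/\eta).
\end{gather*}
Also $\|G\|_{\mathrm{HS}}^2\le C/\eta$, $\|G^2\|^2_{\mathrm{HS}}\le C/\eta^3$ and
\[
\|h/n-G\|^2_{\mathrm{HS}}\le|h-\tr G|^2/n+\|G\|_{\mathrm{HS}}^2\le C\theta^2/|\zeta|^2 .
\]
By \eqref{HW}, given the past, $U_l$ and $\eta V_l$ have subexponential norms at most $C\theta$. So the first two bounds in \eqref{good} hold for $j=l$ with overwhelming probability. When they hold,
\begin{equation}\label{invD}
\frac1{\zeta D}=1+\zeta\Delta_{l-1}-U_l+O(L^2\theta^2).
\end{equation}
Take the trace in \eqref{SM}. The two terms $\pm\zeta p$ cancel, and
\begin{equation}\label{rec}
\Delta_l=(1-\zeta^2p)\Delta_{l-1}+V_l+\zeta pU_l+O(L^2\theta^2/\eta).
\end{equation}

(ii) \emph{The trace.} Let $M$ be the martingale with $M_0=0$ and increments $1_{\mathcal G_{l-1}}\eta(V_l+\zeta pU_l)$. These have conditional subexponential norms at most $C\theta_l$. By \eqref{sums} and the exponential maximal inequality, $\max_l|M_l|\le L^2$ with overwhelming probability. Equation \eqref{rec} becomes
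\[
\eta_l\Delta_l=\gamma_l\,\eta_{l-1}\Delta_{l-1}+M_l-M_{l-1}+O(L^2\theta_l^2),\qquad
\gamma_l=\Big(1-\frac{\varrho|\zeta|^2}{\eta_{l-1}}\Big)(1-\zeta^2p).
\]
The bound on $p$ gives $|\gamma_l|\le1+\varphi|\zeta_l|^2/\eta_l^2$ and $|1-\gamma_l|\le C\theta_l^2$. By \eqref{sums}, the products $\gamma_{j+1}\cdots\gamma_l$ are bounded by $2$, and their total variation in $j$ is $O(\log k)$. Solving the recursion and summing by parts, we get
\[
\eta_l|\Delta_l|\le C\log k\,\big(\max_j|M_j|+L^2\big)\le C(\log k)^5<\varphi .
\]
By induction on $l$, the event $\mathcal G=\mathcal G_s$ has overwhelming probability.

(iii) \emph{The diagonal entries.} Fix $a$. Put $Z_l=-\Im G_l(z_l)_{aa}>0$ and $Q=(G\bx\bx^*G)_{aa}$. Given the past, $Q$ has mean $(G^2)_{aa}$ and $L^2$ norm at most $C(G^*G)_{aa}\le CZ_{l-1}/\eta$. On $\mathcal G_l$, Taylor's formula, \eqref{SM} and \eqref{invD} give
\[
G_l(z_l)_{aa}-G_{l-1}(z_{l-1})_{aa}=\zeta\big(Q-(G^2)_{aa}\big)+O\Big(L\theta|\zeta Q|+\frac{|\zeta|^2Z_{l-1}}{\eta^2}\Big).
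\]
The first term on the right is conditionally centered. Therefore
\[
\E[1_{\mathcal G_l}Z_l^2]\le\Big(1+\frac{C|\zeta_l|^2}{\eta_l^2}+\frac{CL\theta_l|\zeta_l|}{\eta_l}\Big)\E[1_{\mathcal G_{l-1}}Z_{l-1}^2].
\]
By \eqref{sums} and the Cauchy--Schwarz inequality, the product of these factors is $1+o(1)$. Finally $Z_0\le1/\Im\omega$, and the sum of $Z_0$ over $a$ is $\varrho$.
\end{proof}

\begin{proposition}\label{window}
In local coordinates, the following statements hold simultaneously for $k-K\le s\le k$.

i) With overwhelming probability,
\begin{equation}\label{law}
|m_s(z)-m_*|\le C\varphi/\Im z\qquad\text{for }|\Re z|\le4N,\quad\varphi^2\le\Im z\le N,
\end{equation}
and every interval $I\subset(-4N,4N)$ contains $|I|+O(\varphi^2)$ eigenvalues of $X_s$.

ii) With probability $1-o(1)$, $\ \sum_a(\Im G_s(\ii N)_{aa})^2\le k^{-1/2}$.
\end{proposition}

\begin{proof}
Lemmas \ref{reach} and \ref{char} give \eqref{law} on a grid of mesh one, and \eqref{herg} extends it to the whole domain. With Markov's inequality, they also show that ii) fails with probability $O(K\varphi^2k^{-1/2})$.

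To count eigenvalues, we may take $I=(x_1,x_2)$ with endpoints outside the spectrum. Let $\mathcal C$ be the path through $x_2$, $x_2+\ii N$, $x_1+\ii N$, $x_1$. The number of eigenvalues in $I$, minus $|I|$, equals $\pi^{-1}\Im\int_{\mathcal C}(m_s-m_*)\,dz$. By \eqref{law}, the part of $\mathcal C$ above height $\eta_1=\varphi^2$ contributes $O(\varphi\log N)$. For the remaining two segments we use the elementary bound
\[
\Big|\arctan\frac{\eta_1}d-\frac{\eta_1d}{d^2+\eta_1^2}\Big|\le\frac{C\eta_1^2}{d^2+\eta_1^2},\qquad d\ne0 .
\]
Summed over the eigenvalues, it gives for $x=x_1,x_2$
\[
\int_0^{\eta_1}\Re m_s(x+\ii\eta)\,d\eta=\eta_1\Re m_s(x+\ii\eta_1)+O\big(\eta_1|\Im m_s(x+\ii\eta_1)|\big).
\]
By \eqref{law}, the right side is $\eta_1\Re m_*+O(\varphi^2)$.
\end{proof}

\section{Relaxation of the periodic chain}

A \emph{configuration} is a nondecreasing real sequence $(y_i)_{i\in\Z}$ with $y_{i+N}=y_i+N$. Unless otherwise indicated, sums and norms in this section are taken over one period. Let
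\[
\chi(z)=\frac\pi N\cot\frac{\pi z}N,\qquad\text{so that}\qquad-\chi'(z)=\sum_{p\in\Z}\frac1{(z-pN)^2}.
\]
Given positive $N$-periodic weights $w_i$ and $b\in\R$, put
\[
F(z)=\sum_iw_i\chi(z-y_i),\qquad\overline w=\frac1N\sum_iw_i .
\]
On each nonempty gap $(y_j,y_{j+1})$ the function $F$ decreases from $+\infty$ to $-\infty$. Let $y_j^+$ be the solution of $F=b\overline w$ in this gap, and let $y_j^+=y_j$ if the gap is empty. This defines a continuous map $T_{w,b}:y\mapsto y^+$ on configurations.

For a real $N$-periodic vector $d$, define
\[
f(z)=\sum_id_i\chi(z-y_i),\qquad g(z)=\sum_iw_id_i\chi(z-y_i).
\]

\begin{lemma}\label{algebra}
Let $y$ be strictly increasing and put $w_j^+=-1/F'(y_j^+)>0$.

i) For some real constant $c_0$,
\begin{equation}\label{pf}
\frac1{b\overline w-F(z)}=c_0+\sum_jw_j^+\chi(z-y_j^+).
\end{equation}

ii) The Jacobian $J_{ji}=\partial y_j^+/\partial y_i=w_iw_j^+|\chi'(y_j^+-y_i)|$ is doubly stochastic. Consequently $T_{w,b}$ does not increase $\ell^1$ or $\ell^\infty$ distances between configurations.

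iii) The function $f^+(z)=\sum_j(Jd)_j\chi(z-y_j^+)$ satisfies
\begin{equation}\label{obs}
f^+=f-\frac{g'}{b\overline w-F}.
\end{equation}
\end{lemma}

\begin{proof}
The two sides of \eqref{pf} are periodic, are bounded as $\Im z\to\pm\infty$, and have the same poles and residues. So i) follows from Liouville's theorem, and $c_0$ is real because $F$ and $\chi$ are real on $\R$.

The formula for $J$ comes from implicit differentiation. The rows sum to one by the definition of $w_j^+$. Differentiating \eqref{pf} at $z=y_i$ gives $-1/w_i=\sum_jw_j^+\chi'(y_i-y_j^+)$, so the columns sum to one. The strictly increasing configurations form a convex dense set, and the contraction property follows.

On the right side of \eqref{obs} the poles at the $y_i$ cancel, and the residue at $y_j^+$ is $-w_j^+g'(y_j^+)=(Jd)_j$. Both sides tend to $\mp\ii\pi N^{-1}\sum_id_i$ as $\Im z\to\pm\infty$. This proves iii).
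\end{proof}

From now on $w_1,\dots,w_N$ are independent Gamma variables of shape $\beta/2$ and mean one, that is, squared moduli of standard Gaussian variables in $\mathbb F$. Call $y$ \emph{rigid} if $|y_i-y_j-(i-j)|\le\varphi^4$ for all $i,j$.

\begin{lemma}\label{est}
Let $y$ be rigid and $\|d\|_\infty\le\varphi^4$, with $(y,d)$ independent of $w$. With overwhelming probability, $\max_iw_i\le\varphi$, $\overline w-1\prec N^{-1/2}$, and uniformly for $1\le\eta=\Im z\le N$,
\begin{gather}
\Im f\prec1,\qquad f'\prec\eta^{-1},\qquad f''\prec\eta^{-2},\label{det}\\
F+\ii\pi\prec\eta^{-1/2},\qquad g-f\prec\eta^{-1/2},\qquad g'-f'\prec\eta^{-3/2}.\label{rand}
\end{gather}
On this event $1/F'(x)\prec1$ for real $x$, and in particular $w_j^+\prec1$.
\end{lemma}

\begin{proof}
Each unit interval contains $O_\prec(1)$ points. This gives \eqref{det}, together with
\[
\sum_i|\chi(z-y_i)|^2\prec\eta^{-1},\qquad\sum_i|\chi'(z-y_i)|^2\prec\eta^{-3}.
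\]
Comparison with the lattice $y_0+\Z$ gives
\[
\sum_i\chi(z-y_i)=\pi\cot\pi(z-y_0)+O_\prec(1/\eta)=-\ii\pi+O_\prec(1/\eta).
\]
Bernstein's inequality for subexponential variables yields the bounds on the weights, and \eqref{rand} for each fixed $z$. A union bound over a grid of polynomial size gives uniformity. Finally $|F'(x)|\ge|\Im F(x+\ii\eta)|/\eta$, and $|\Im F(x+\ii\eta)|\ge1$ when $\eta$ is a sufficiently large absolute power of $\varphi$.
\end{proof}

Let $b_1,\dots,b_K$ be deterministic numbers with $|b_t|\le C\varphi$, and let $w(1),\dots,w(K)$ be independent weight vectors. The \emph{periodic chain} is $y(t)=T_{w(t),b_t}y(t-1)$. We show that its spacings are close to equilibrium after $K$ steps, although $K$ is much smaller than the period.

\begin{proposition}\label{relax}
Let $y(0)$ be deterministic with $|y_i(0)-i|\le\varphi^3$. Let $y^\circ(0)$ be a circular ensemble independent of the weights, labeled so that $0\le y_1^\circ<\dots<y_N^\circ<N$. Run both chains with the same weights. Then $y^\circ(K)$ is a circular ensemble, and at time $K$
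\[
\E\sum_i\big|(y_{i+1}-y_i)-(y^\circ_{i+1}-y_i^\circ)\big|\prec NK^{-1/3}.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{circ}(iii), each $y^\circ(t)$ is a circular ensemble. For $\vartheta\in(0,1]$, let $y^\vartheta(t)$ be the chain started at $(1-\vartheta)y(0)+\vartheta y^\circ(0)$. It is strictly increasing. The vector $d(t)=\partial_\vartheta y^\vartheta(t)$ is multiplied by the Jacobian $J$ at each step. By integration in $\vartheta$, it is enough to prove that, uniformly in $\vartheta$,
\begin{equation}\label{goal}
\E\sum_i|d_{i+1}(K)-d_i(K)|\prec NK^{-1/3}.
\end{equation}
By Lemma \ref{algebra}(ii), both $\|d(t)\|_\infty$ and $\|y^\vartheta(t)-y^\circ(t)\|_\infty$ are bounded by $\|y(0)-y^\circ(0)\|_\infty$. This is always at most $2N$, and it is at most $2\varphi^3$ with overwhelming probability. By Lemma \ref{circ}(i), with overwhelming probability all the $y^\vartheta(t)$ are rigid and the bounds of Lemma \ref{est} hold at every step. We work on this event until we take expectations, and omit $\vartheta$. Let $f_t$ be the function $f$ built from $y(t)$ and $d(t)$.

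(i) \emph{Local averages of $d$ vary slowly.} Put $\zeta_t=(b_t+\ii\pi)^{-1}$. Then $|\zeta_t|\le1$ and $-\Im\zeta_t\ge\varphi^{-3}$. For $K^{1/2}\le\Im z\le N$, \eqref{obs} and Lemma \ref{est} give
\begin{equation}\label{transport}
f_t(z)=f_{t-1}(z)-\zeta_tf_{t-1}'(z)+O_\prec\big((\Im z)^{-3/2}\big).
\end{equation}
By \eqref{det}, the first two terms on the right can be replaced by $f_{t-1}(z-\zeta_t)$. Each iteration raises the imaginary part of the argument by at least $\varphi^{-3}$. Thus, for $K^{1/2}\le\Im z\le K$,
\[
f_t(z)=f_0(z-\zeta_1-\dots-\zeta_t)+O_\prec\big((\Im z)^{-1/2}\big).
\]
The error is analytic in $z$. Fix $\eta=K^{2/3}$. By Cauchy's estimate and \eqref{det}, we have $f_t'\prec t^{-1}+\eta^{-3/2}\prec1/K$ on the line $\Im z=\eta$, for $K/2\le t\le K$. Together with \eqref{transport}, this shows that the periodic functions $\psi_t(x)=-\pi^{-1}\Im f_t(x+\ii\eta)$ satisfy
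\begin{equation}\label{slow}
\psi_t\prec1,\qquad\psi_t'\prec1/K,\qquad\psi_{t+1}-\psi_t\prec1/K
\end{equation}
in this range of times.

(ii) \emph{The vector $d$ approaches its local averages.} Put $e_i(t)=d_i(t)-\psi_t(y_i(t))$. Consider the step from $t\ge K/2$ to $t+1$, and let $\delta_{ji}$ be the distance between $y_j^+$ and $y_i$ in $\R/N\Z$. We have $J_{ji}\prec\delta_{ji}^{-2}$ and $\sum_iJ_{ji}=1$. Hence $\sum_iJ_{ji}\delta_{ji}\prec1$, and \eqref{slow} gives
\begin{equation}\label{eevol}
e_j(t+1)=(Je(t))_j+O_\prec(1/K).
\end{equation}
Define
\[
P(x)=-\Im\chi(x+\ii\eta)=\sum_{p\in\Z}\frac{\eta}{(x-pN)^2+\eta^2},\qquad
\kappa_{ji}=\frac{w_iw_j^+}{\eta}P(y_j^+-y_i).
\]
Then $0\le\kappa_{ji}\le J_{ji}$. By \eqref{pf} and \eqref{rand}, the columns of $\kappa$ satisfy
\begin{equation}\label{col}
\sum_j\kappa_{ji}=-\frac{w_i}\eta\Im\frac1{b\overline w-F(y_i+\ii\eta)}\ge\frac{w_i}{\varphi^3\eta}.
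\end{equation}
For the rows, \eqref{rand} gives
\begin{align*}
\sum_iw_id_iP(y_j^+-y_i)&=\pi\psi_t(y_j^+)+O_\prec(\eta^{-1/2}),\\
\sum_iw_iP(y_j^+-y_i)&=\pi+O_\prec(\eta^{-1/2}).
\end{align*}
Rigidity gives $\sum_iw_i\delta_{ji}P(y_j^+-y_i)\prec\eta$. With \eqref{slow}, these three estimates imply
\begin{equation}\label{row}
\sum_i\kappa_{ji}e_i(t)\prec\eta^{-1}\big(\eta^{-1/2}+\eta/K\big)\prec1/K .
\end{equation}
Write $J=(J-\kappa)+\kappa$ in \eqref{eevol}. Since the columns of $J$ sum to one, \eqref{col} and \eqref{row} yield
\[
\|e(t+1)\|_1\le\sum_i\Big(1-\frac{w_i(t+1)}{\varphi^3\eta}\Big)|e_i(t)|+O_\prec(N/K).
\]
The weights $w_i(t+1)$ have mean one and are independent of $e(t)$. The vector $e(t)$ is always bounded by a fixed power of $N$, so the excluded event contributes negligibly to expectations. Therefore
\[
\E\|e(t+1)\|_1\le\big(1-\varphi^{-3}\eta^{-1}\big)\,\E\|e(t)\|_1+O_\prec(N/K).
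\]
Iterating over $K/2\le t<K$ gives $\E\|e(K)\|_1\prec N\eta/K=NK^{-1/3}$. Finally $d_{i+1}-d_i=e_{i+1}-e_i+O_\prec(1/K)$ at time $K$ by \eqref{slow}, and \eqref{goal} follows.
\end{proof}

\section{Identification of the limit of the spacing distributions}

We first prove a local form of Theorem \ref{main}, which uses neither (H3) nor \eqref{ND}.

\begin{theorem}\label{loc}
Assume (H1) and (H2), and let $E$ be a regular point. With probability $1-o(1)$, the interval $I_E=[E,E+N/\rho(E))$ contains $N+O(\varphi^2)$ eigenvalues of $X_k$. The empirical distribution of the vectors $\rho(E)(s_i,\dots,s_{i+q-1})$, over the indices with $\lambda_i\in I_E$, converges weakly in probability to $P_{\beta,q}$. Both statements are uniform in $E$.
\end{theorem}

We use the local coordinates at $E$. For $0\le t\le K$, label the eigenvalues $\lambda_i(t)$ of $X_{k-K+t}$ increasingly by consecutive integers, in such a way that
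\[
\lambda_0(0)\le0<\lambda_1(0),\qquad\lambda_i(t)\le\lambda_i(t+1)\le\lambda_{i+1}(t).
\]
By interlacing, this only requires shifting the labels by one at each negative jump. On the event of Proposition \ref{window}(i) we have, for $|i|,|j|\le2N$,
\begin{equation}\label{pos}
\begin{gathered}
\lambda_i(0)=i+O(\varphi^2),\qquad\lambda_i(t)=i+O(K),\\
\lambda_i(t)-\lambda_j(t)=i-j+O(\varphi^2).
\end{gathered}
\end{equation}
Define a configuration $\widetilde\lambda(t)$ by
\[
\widetilde\lambda_i(t)=\min\{\lambda_i(t),\lambda_1(t)+N\},\qquad1\le i\le N .
\]
By \eqref{pos} it is rigid. It differs from $\lambda_i(t)$ only for the last $O(\varphi^2)$ indices, and there by $O(\varphi^2)$. Put $b_t=h_{k-K+t}-\alpha$, so that $|b_t|\le C\varphi$ by \eqref{local}.

\begin{lemma}\label{compare}
On an extension of the probability space there are independent Gamma weight vectors $w(1),\dots,w(K)$, independent of $X_{k-K}$, such that with probability $1-o(1)$
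\[
\big\|\widetilde\lambda(t)-T_{w(t),b_t}\widetilde\lambda(t-1)\big\|_1\prec N^{3/4},\qquad1\le t\le K .
\]
\end{lemma}

\begin{proof}
Consider step $t$ and condition on the past. Write $\lambda_i$, $\widetilde\lambda_i$ and $G$ for the quantities before the step, and $\mathbf v_i\in\mathbb F^n$ for orthonormal eigenvectors. Let $\bx$, $h$ and $b$ be the data of the step, and put $\widehat w_i=|\mathbf v_i^*\bx|^2$.

(i) \emph{The weights.} Suppose that \eqref{pos} and the bounds of Proposition \ref{window} hold before the step. Otherwise choose $w(t)$ independently of everything else. Let $\Pi=\sum_{i=1}^N\mathbf v_i\mathbf v_i^*$. By \eqref{pos}, $\Pi_{aa}\le CN|\Im G(\ii N)_{aa}|$, and so
\[
\sum_a\Pi_{aa}^{3/2}\le N^{1/2}\Big(\sum_a\Pi_{aa}^2\Big)^{1/2}\le CN^{3/2}k^{-1/4}.
\]
The vector $(\mathbf v_i^*\bx)_{1\le i\le N}$ has the covariance of a standard Gaussian vector $\mathbf g$ in $\mathbb F^N$. It is a sum over $a$ of independent vectors of norms $\Pi_{aa}^{1/2}|\bx(a)|$. Apply \eqref{yur} with $\delta=N^{-3}$. Then $\Gamma\le CN^{12}k^{-1/4}$, so the two vectors can be coupled within distance $3N^{-3}$, except with probability $O(k^{-1/10})$. Also $\min_i|\mathbf g_i|\ge N^{-2}$, except with probability $O(1/N)$.

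Set $w_i(t)=|\mathbf g_i|^2$. Its conditional law does not depend on the past, which gives the required independence. Summing the exceptional probabilities over the $K$ steps, we have with probability $1-o(1)$, at every step,
\begin{equation}\label{rel}
\widehat w_i=(1+O(1/N))\,w_i,\qquad1\le i\le N .
\end{equation}
We may also assume the bounds of Lemma \ref{est} for $\widetilde\lambda$ and $w$.

(ii) \emph{The secular equations.} Put
\[
\widehat F(z)=\bx^*G(z)\bx=\sum_{\text{all }i}\frac{\widehat w_i}{z-\lambda_i},\qquad
F_\vartheta(z)=\sum_{i=1}^N\big((1-\vartheta)w_i+\vartheta\widehat w_i\big)\chi(z-\widetilde\lambda_i).
\]
By \eqref{HW}, \eqref{law}, \eqref{rand} and \eqref{rel}, we may assume that $\|\bx\|^2/n-1\prec n^{-1/2}$ and that
\begin{equation}\label{FF}
\widehat F(z)=\alpha-\ii\pi+O_\prec(N^{-1/4}),\qquad F_1(z)=-\ii\pi+O_\prec(N^{-1/4})
\end{equation}
for $|\Re z|\le2N$ and $N^{1/2}\le\Im z\le N$. For $\widehat F$, uniformity follows from \eqref{herg} and a grid of mesh one.

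Let $R=N^{3/4}$. For each $j\le N$, both $\widetilde\lambda_j(t)$ and $(T_{w,b}\widetilde\lambda)_j$ are within $O(\varphi^2)$ of $\lambda_j$. The indices outside $[3R,N-3R]$ therefore contribute $O_\prec(N^{3/4})$ to the norm.

Let $3R\le j\le N-3R$ and $x=\lambda_j(t)$. If $\lambda_j=\lambda_{j+1}$, the two points being compared coincide. Otherwise, since $\widehat w_j$ and $\widehat w_{j+1}$ are positive, $x$ is the solution in $(\lambda_j,\lambda_{j+1})$ of
\[
\widehat F(x)=h\|\bx\|^2/n .
\]
In $\mathcal E=\widehat F-F_1-\alpha$ the terms with $|i-j|\le2R$ cancel. By \eqref{pos}, the remaining poles are at distance at least $R$ from $x$. On the vertical line through $x$ we thus have
\[
|\mathcal E'|\le\frac2R\big(|\Im\widehat F(x+\ii R)|+|\Im F_1(x+\ii R)|\big)\le\frac CR .
\]
Integrating down from $x+\ii N^{1/2}$ and using \eqref{FF}, we get $\mathcal E(x)\prec N^{-1/4}$. It follows that $F_1(x)=b\overline w+O_\prec(N^{-1/4})$.

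Let $x_\vartheta$ be the solution of $F_\vartheta=b\overline w$ in $(\lambda_j,\lambda_{j+1})$, so that $x_0=(T_{w,b}\widetilde\lambda)_j$. By Lemma \ref{est} and \eqref{rel}, $1/F_\vartheta'\prec1$ on this gap. Hence $x-x_1\prec N^{-1/4}$. Since $\chi^2\le|\chi'|$ on $\R$, \eqref{rel} and the Cauchy--Schwarz inequality give
\[
|\partial_\vartheta x_\vartheta|\le\frac{C\sum_iw_i|\chi(x_\vartheta-\widetilde\lambda_i)|}{N|F_\vartheta'(x_\vartheta)|}\le\frac C{(N|F'_\vartheta(x_\vartheta)|)^{1/2}}\prec N^{-1/2}.
\]
So $x-x_0\prec N^{-1/4}$, and summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{loc}]
The number of eigenvalues in $I_E$ is given by Proposition \ref{window}. Run the periodic chain from $y(0)=\widetilde\lambda(0)$ with the weights of Lemma \ref{compare}. That lemma and the $\ell^1$ contraction property show that, with probability $1-o(1)$,
\[
\|y(K)-\widetilde\lambda(K)\|_1\prec KN^{3/4}=NK^{-1/4}.
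\]
By \eqref{pos}, Proposition \ref{relax} applies conditionally on $X_{k-K}$, outside an event of vanishing probability. Hence the spacings of $\widetilde\lambda(K)$ and those of a circular ensemble are at $\ell^1$ distance $o(N)$ in probability. By Lemma \ref{circ}(ii), the empirical distribution of $q$ consecutive spacings of $\widetilde\lambda(K)$ converges to $P_{\beta,q}$. By \eqref{pos}, these are the spacing vectors of the eigenvalues in $[0,N)$, with $O(K)$ exceptions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We return to the original coordinates. Let $E_1$ be the smallest regular point. Let $E_{p+1}$ be the smallest regular point that is at least $E_p+N/\rho(E_p)$, for as long as one exists. The intervals $I_{E_p}$ are disjoint and cover the regular points. By Lemma \ref{reach}, each has $\mu$-measure $N+O(1)$. By Proposition \ref{regular}, their number is therefore $(1+o(1))n/N$.

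Let $\Psi$ be a bounded Lipschitz function on $\R^q$. By Lemma \ref{reach}, $\widehat s_i=(1+O(1/N))\rho(E_p)s_i$ whenever $\lambda_i$ and $\lambda_{i+1}$ lie in $I_{E_p}$. So Theorem \ref{loc} provides $\delta_n\to0$ such that, for each $p$, with probability at least $1-\delta_n$,
\begin{gather*}
\big|\#\{i:\lambda_i\in I_{E_p}\}-N\big|\le\delta_nN,\\
\Big|\sum_{\lambda_i\in I_{E_p}}\Psi(\widehat s_i,\dots,\widehat s_{i+q-1})-N\int\Psi\,dP_{\beta,q}\Big|\le\delta_nN .
\end{gather*}
By Markov's inequality, with probability $1-o(1)$ both bounds hold for all but $o(n/N)$ values of $p$. The corresponding intervals contain $n-o(n)$ eigenvalues, and summing over them proves a).

The normalization in b) is invariant under scaling and continuous on $(0,\infty)^q$. Theorem \ref{loc} thus gives the convergence of the normalized vectors in each interval, and the same summation proves b).
\end{proof}

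\begin{proof}[Proofs of the corollaries]
In Corollary \ref{cor1} we have $n^{-1}\exp(-k^\varepsilon)<n^{-B}$ for large $n$. The left side of \eqref{ND} then equals $\#\{i:a_{i+k}=a_i\}$, which is the sum in the statement. Sufficiency is Theorem \ref{main}, and necessity is Remark \ref{sharp}(ii).

In Corollary \ref{cor2}, \eqref{ND} holds because $a_{i+k}-a_i\ge a_{i+1}-a_i$ and $\exp(-k^\varepsilon)\to0$. Consider independent samples from a density $p$. By Lebesgue's differentiation theorem, the probability that a given sample has another one within $\delta/n$ tends to $\int p\,(1-e^{-2\delta p})\,dx$, which vanishes as $\delta\downarrow0$. So (H3) and \eqref{ND} hold in probability. Every subsequence has a further one along which they hold almost surely, and there we apply Theorem \ref{main} conditionally on $A$.

In Corollary \ref{cor3}, the number of jumps up to time $t_n$ lies between $k$ and $3k$ with probability $1-o(1)$. Condition \eqref{ND} remains true when $k$ is increased. Theorem \ref{main} holds for every admissible sequence of numbers and sizes of jumps, and hence uniformly over them. The result follows by conditioning on these data.
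\end{proof}

\end{document}
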